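# How Many Linear Representations Are Sufficient? Minimax Rates for Regression through a Linear Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-interpretable networks and dimension reduction methods predict with $g(Bx)$, where $B$ has $k$ rows. If the covariates have intrinsic dimension $m<k$, a generic $B$ loses no information in the population. We determine what is lost in a finite sample, even when $B$ is learned. The response is bounded, the regression function is $\beta$-Hölder, the ambient dimension $d$ is fixed, and the unknown support has Minkowski dimension at most $m$, with $m\ge2$, and Assouad dimension at most $D$. For every $k<d$ we find the minimax rate, up to constants except for one logarithm in boundary cases. We do so for arbitrary predictors $g(Bx)$, and for procedures that choose a finite-precision $B$ and fit $g$ from the reduced data. For $\beta\le1$, the latter retain the optimal exponent $2\beta/(2\beta+m)$ if and only if $k\ge D+2\beta m/(2\beta+m)$. Thus the Minkowski dimension sets the rate, while the Assouad dimension sets the number of representations. Under a Minkowski assumption alone, arbitrary predictors need $k\ge m+m^2/(2\beta)$ when $\beta\le1$, and no $k<d$ suffices when $m(\beta-1)\ge2\beta$. On an unknown $C^\alpha$ manifold with $\alpha\ge\beta\vee1$ and $d\ge m+2$, they need $m+1$ representations if $\alpha\ge2\beta m/(2\beta+m)$, and $m+2$ otherwise.

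*Keywords:* Assouad dimension, Interpretable DNNs, Intrinsic dimension, Minimax lower bounds, Random projection, Representation learning

## 1 Introduction

A flexible predictor is easier to interpret when it sees the covariates $X\in\mathbb R^d$ only through a few linear combinations:
$$
\hat f(x)=\hat g(\hat Bx),\qquad \hat B\in\mathbb R^{k\times d}.\tag{1}
$$
Sufficient dimension reduction and compressed regression have this form. So does the DeepIn network of Tan, Liu and Lin (2026), which learns $\hat B$ jointly with a deep link $\hat g$ and seeks the smallest sufficient $k$. Assuming a $\beta$-Hölder link with $d_0$ arguments, these authors obtain the rate $n^{-2\beta/(2\beta+d_0)}$ up to logarithms. They compare it with the rate on manifolds and read $d_0$ as an intrinsic dimension. Low intrinsic dimension, however, is a property of the covariates, and it does not supply a smooth link. This raises a basic question. *If the covariates have intrinsic dimension $m$, how many linear representations are needed to predict as accurately as with no reduction?*

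Without reduction, the benchmark for squared error is
$$
r_n=n^{-2\beta/(2\beta+m)}.
$$
Rates of this kind are known for local averaging (Kpotufe, 2011) and for deep networks, under manifold or Minkowski dimension assumptions (Nakada and Imaizumi, 2020; Jiao et al., 2023; Nagler and Langer, 2026).

Earlier work suggests three answers to the question. First, a generic linear map is injective when $k>2m$ (Whitney, 1936; Mañé, 1981; Sauer et al., 1991), and its inverse is Hölder continuous (Hunt and Kaloshin, 1999). Second, random projections nearly preserve distances on a manifold, or nearest neighbors in a doubling set, once $k$ exceeds the dimension by a large enough factor (Baraniuk and Wakin, 2009; Indyk and Naor, 2007). This is the route taken in regression by Guhaniyogi and Dunson (2016) and Jiao et al. (2023). Third, $k>m$ already gives injectivity on a set of probability one (Alberti et al., 2019; Barański et al., 2020), so that $\mathbb E(Y\mid BX)=\mathbb E(Y\mid X)$.

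The closest results belong to the third group. Barański et al. (2023) show that the almost sure inverse is pointwise Hölder with any exponent below $1-m/k$, and with any exponent below one if $k$ exceeds the Assouad dimension. For delay embeddings, Schroer et al. (1998) predicted that a fraction $\epsilon^{k-m}$ of the points is ambiguous at resolution $\epsilon$; see Barański et al. (2024) for rigorous bounds. These results concern generic maps. To our knowledge, no minimax rate was known for (1) in this setting, where the statistician may adapt the matrix to both the covariates and the responses.

We find these rates for fixed $d$, bounded responses and $m\ge2$. We distinguish arbitrary predictors (1) from *reduced-data procedures*, which choose a finite-precision $\hat B$ in any manner and then fit the link from $(\hat BX_i,Y_i)$. Suppose first that only the Minkowski dimension is bounded, $\beta\le1$ and $m<k<d$. The minimax rate of reduced-data procedures is then
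$$
n^{-2\beta/(2\beta+m_k)},\qquad \frac1{m_k}=\frac1m-\frac1k .
$$
Every reduction therefore raises the effective dimension, even one that discards a single direction. Arbitrary predictors (1) can attain $r_n$, but only when $k\ge m+m^2/(2\beta)$. For a Lipschitz function, $m=20$ and large $d$, this means 220 representations, although 21 are sufficient in the population.

Regular geometry changes the answer. If the Assouad dimension is at most $D$ and $\beta\le1$, reduced-data procedures with $k<d$ retain the optimal exponent exactly when $k\ge D+2\beta m/(2\beta+m)$. On a $C^\alpha$ manifold with $\alpha\ge2\beta\vee1$, they need only $m+1$ representations, for any $\beta$. All these upper bounds are attained with a random matrix.

The key step is a lower bound that holds for all matrices at once. We build supports from pairs of sheets whose projections overlap, whichever direction is discarded. Points in the overlap can be exchanged between the sheets without altering the reduced covariates. The regression function in this construction is fixed and known, so the loss is due entirely to the bottleneck.

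Section 2 describes the procedures. Section 3 gives the rates and the critical dimensions, Section 4 treats network size, and Section 5 concludes. The proofs are in the Supplementary Materials that follow.

**Notations.** Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta>0$. The class $\mathcal H_\beta$ consists of the functions on a unit cube whose derivatives of order at most $\lfloor\beta\rfloor$ are bounded by one, and whose derivatives of order $\lfloor\beta\rfloor$ are $(\beta-\lfloor\beta\rfloor)$-Hölder with constant one. Put
$$
s=2(\beta\wedge1),
$$
so that $|f(x)-f(y)|^2\le C|x-y|^s$ for $f\in\mathcal H_\beta$. We write $\mathbb B(x,R)$ for a Euclidean ball, and $\mathcal N(S,r)$ for the least number of balls of radius $r$ that cover $S$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on all fixed parameters, including $d$. The sample size is sufficiently large.

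## 2 Method

We observe $n$ independent copies of $(X,Y)\in[0,1]^d\times[-1,1]$, with $\mathbb E(Y\mid X)=f_0(X)$ and $f_0\in\mathcal H_\beta$. If $P$ is the law of $X$, the error of a predictor is $\mathcal E(f)=\int(f-f_0)^2dP$.

For real numbers $2\le m\le D\le d$, let $\mathcal S(m,D)$ be the class of compact sets $S\subset[0,1]^d$ such that
$$
\mathcal N(S,r)\le Ar^{-m}\quad(0<r\le1),\qquad
\mathcal N(S\cap\mathbb B(x,R),r)\le A(R/r)^D\quad(x\in\mathbb R^d,\ 0<r\le R).\tag{2}
$$
These conditions bound the Minkowski dimension by $m$ and the Assouad dimension by $D$. Throughout, $A$ is fixed and sufficiently large in terms of the other parameters. The second condition is then automatic for $D=d$.

For an integer $m\ge2$ and $\alpha\ge1$, let $\mathcal M(m,\alpha)$ consist of the sets in $\mathcal S(m,m)$ that are unions of at most $A$ images of $[0,1]^m$ under maps with coordinates in $A\mathcal H_\alpha$. Every compact $m$-dimensional $C^\alpha$ submanifold of the cube belongs to this class for some $A$.

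Let $q_n=\lceil\exp(\log^2n)\rceil$, and let $\mathcal B_n$ be the set of $k\times d$ matrices with entries in $q_n^{-1}\mathbb Z\cap[-1,1]$.

**Definition 1.** A *bottleneck procedure* returns a predictor (1), where $\hat B$ and the measurable link $\hat g$ may depend on the sample in any way. It is a *reduced-data procedure* if $\hat B\in\mathcal B_n$ and $\hat g$ depends on the sample only through $\hat B$ and $(\hat BX_i,Y_i)_{i\le n}$. Independent randomization is allowed.

For a class $\mathcal S$ of supports, write $R_n(k;\mathcal S)$ and $R_n^{\rm red}(k;\mathcal S)$ for $\inf\sup\mathbb E\,\mathcal E(\hat f)$ over the two kinds of procedures. The supremum is over all laws of $(X,Y)$ as above for which $P$ is carried by a member of $\mathcal S$.

Reduced-data procedures include any dimension reduction method, rounded to $\mathcal B_n$, followed by any smoother. They also include minimizers over $B\in\mathcal B_n$ of criteria of DeepIn type,
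$$
\frac1n\sum_{i=1}^nL\{g(BX_i),Y_i\}+\mathrm{pen}(g,B),
$$
provided ties in $g$ are broken using the reduced data. Some limit on precision is needed, since the digits of $\hat B$ could otherwise transmit the raw sample. Our lower bounds hold with any prescribed set of $\exp(n^{o(1)})$ matrices in place of $\mathcal B_n$.

The upper bounds use two estimators. Both take $\hat B=G$, where $G$ is uniform on $\mathcal B_n$ and independent of the data.

*The tree estimator.* Fix a cube in $\mathbb R^k$ that contains all possible values of $GX$. A finite dyadic tree $\mathcal T$, with $|\mathcal T|$ nodes, partitions this cube. On the first half of the sample, average the responses in each cell, assigning zero to empty cells. On the second half, choose the tree that minimizes the mean squared error plus $C_0|\mathcal T|/n$, for a large universal constant $C_0$. This is dyadic CART (Donoho, 1997) applied to the reduced data. It uses no knowledge of $m$, $D$ or $\beta$.

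*The decoding estimator.* For a compact set $S$, let $\mathrm{dec}_S(z)$ be a measurably chosen minimizer of $|Gy-z|$ over $y\in S$. From the raw sample, compute an estimate $\tilde f\in\mathcal H_\beta$ of $f_0$ and an estimate $\hat S$ of the support, as specified in Supplement A.4. The link is $\hat g=\tilde f\circ\mathrm{dec}_{\hat S}$.

## 3 Representation dimension and error analysis

**Definition 2 (Critical dimension).** Let $k^*$ be the least $k\le d$ for which $R_n(k;\mathcal S)=O(r_n\log n)$. Define $k^*_{\rm red}$ in the same way from $R_n^{\rm red}$.

For $k>m$, put $D_k=k\wedge D$ and
$$
m_k=\max\left\{m,\ \frac{sm(2D_k-k)}{s(D_k-m)+m(k-D_k)}\right\},\qquad
\theta_k=\frac sm-\frac{(D_k+s-k)_+}{D_k}.\tag{3}
$$
When $k\le D$, these simplify to $m_k=km/(k-m)$ and $\theta_k=s/m_k$.

**Theorem 1 (Reduced-data procedures).** Let $\beta>0$, $2\le m\le D\le d$ and $m<k<d$. Then
$$
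R_n^{\rm red}\big(k;\mathcal S(m,D)\big)\asymp n^{-s/(s+m_k)},
$$
except that the upper bound has an additional factor $\log n$ if $k=D+sm/(s+m)$. The tree estimator attains the upper bound.

The rate differs from $r_n$ in two ways. The dimension $m$ becomes $m_k$, because different parts of the support are projected close to one another. The smoothness $\beta$ becomes $\beta\wedge1$, because a discarded coordinate need not be a smooth function of the retained ones.

Access to the raw training covariates removes part of this loss.

**Theorem 2 (Arbitrary bottleneck procedures).** Under the conditions of Theorem 1,
$$
R_n\big(k;\mathcal S(m,D)\big)\asymp r_n+n^{-\theta_k},
$$
except that the second term of the upper bound has an additional factor $\log n$ if $k=D+s$. The decoding estimator attains the upper bound. If instead $k\le m$ and $k<d$, both minimax risks are bounded away from zero.

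The second term is the cost of reconstructing a new covariate from its representation after seeing $n$ examples. Comparing exponents gives the critical dimensions.

**Corollary 1.** Consider $\mathcal S(m,D)$ with $2\le m\le D\le d$.

1. If $\beta\le1$, then $k^*_{\rm red}=d\wedge\lceil D+2\beta m/(2\beta+m)\rceil$. If also $D=m$, then $k^*=k^*_{\rm red}$.
2. If $\beta>1$, then $k^*_{\rm red}=d$.
3. If $D=d$ and $\beta\le1$, then $k^*=d\wedge\lceil m+m^2/(2\beta)\rceil$.
4. If $D=d$ and $m(\beta-1)\ge2\beta$, then $k^*=d$.

Since $2\beta m/(2\beta+m)<2$ in part 1, the number of representations is the Assouad dimension plus less than three. Part 4 applies, for example, when $\beta=2$ and $m\ge4$. In that case the benchmark is governed by $m$, yet every predictor that ignores one direction misses it by a power of $n$.

Smooth supports can be estimated more accurately, and they allow much narrower bottlenecks.

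**Theorem 3 (Manifolds).** Let $m\ge2$ be an integer, $d\ge m+2$ and $\alpha\ge\beta\vee1$.

(1) We have
$$
R_n\big(k;\mathcal M(m,\alpha)\big)\asymp
\begin{cases}
1,&k\le m,\\
r_n+n^{-\alpha/m},&k=m+1,\\
r_n,&m+2\le k\le d.
\end{cases}
$$
Hence $k^*=m+1$ if $\alpha\ge2\beta m/(2\beta+m)$, and $k^*=m+2$ otherwise. The lower bounds hold even for compact embedded manifolds without boundary, not necessarily connected, with densities bounded above and below.

(2) If $k\ge m+2$, or if $k=m+1$ and $\alpha\ge2\beta$, then $R_n^{\rm red}(k;\mathcal M(m,\alpha))\lesssim r_n\log n$.

Thus the $2m+1$ coordinates of a generic embedding are not needed. The projected manifold may cross itself, but few points lie near the crossings.

For reduced-data procedures with $k=m+1$ and $\alpha<2\beta$, we do not determine the rate in general. The proof places it between $r_n+n^{-\alpha/m}$ and $n^{-\alpha/(\alpha+m)}$, up to constants.

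## 4 Network size

Tan, Liu and Lin (2026) seek a minimal representation together with a minimal network. Under an intrinsic dimension assumption, these two goals compete.

Fix integers $p\ge1$ and $L\ge2$. Let $\mathcal G_W$ be the set of networks on $\mathbb R^k$ with activation $\sigma(u)=\max(u,0)^p$, at most $L$ hidden layers, and at most $W$ nonzero weights and biases.

**Theorem 4 (Approximation through a bottleneck).** Under the conditions of Theorem 1, for large $W$,
$$
(W\log W)^{-s/m_k}\ \lesssim\ \sup_{P,f_0}\ \inf_{B\in\mathbb R^{k\times d},\,g\in\mathcal G_W}\mathcal E(g\circ B)\ \lesssim\ W^{-s/m_k},
$$
where $f_0\in\mathcal H_\beta$ and $P$ is carried by a member of $\mathcal S(m,D)$. If $k=D+sm/(s+m)$, the upper bound has an additional power of $\log W$.

This theorem places no restriction on precision or on the training algorithm. Without a bottleneck, ReLU networks of suitable fixed depth attain every exponent below $2\beta/m$ (Nakada and Imaizumi, 2020). Whenever $m_k>m$, the narrow representation therefore forces a polynomially larger network in the worst case.

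## 5 Conclusion

A representation can be sufficient in the population and still be too narrow for optimal learning. Smooth manifolds need only one or two representations beyond their dimension. On general sets, with $\beta\le1$, the number needed by reduced-data procedures is set by the Assouad dimension, which can be far larger than the dimension in the benchmark rate. These findings do not conflict with guarantees that assume a Hölder link. They show that low intrinsic dimension cannot replace that assumption.

We have left open the reduced-data rate at $k=m+1$ on manifolds with $\alpha<2\beta$, and the dependence of the constants on a growing $d$.

# Supplementary Materials

For $k>m$, put
$$
a=\frac sm-\frac s{D_k},\qquad b=\frac{k-D_k}{D_k}.
$$
Direct calculation from (3) gives
$$
\theta_k=\min\Big\{\frac sm,\ a+b\Big\},\qquad
\frac s{s+m_k}=\min\Big\{\frac s{s+m},\ \frac{a+b}{1+a}\Big\}.\tag{4}
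$$
It also shows that $m_k=m$ if and only if $k-D_k\ge sm/(s+m)$. Note that $k>m\ge2\ge s$.

## A Upper bounds

### A.1 Collisions under a random matrix

For $x\in S$, define
$$
T_S(x,\epsilon)=\max\{|x-y|:\ y\in S,\ |G(x-y)|\le\epsilon\}.
$$
The next lemma is a quantitative form of the covering argument of Hunt and Kaloshin (1999) and Barański et al. (2023).

**Lemma A1.** Let $S\in\mathcal S(m,D)$ and $k>m$. Fix a constant $C_1$, and let $1/q_n\le\epsilon\le C_1$.

(i) For $x\in S$ and $t>0$,
$$
\mathbb P\{T_S(x,C_1\epsilon)>t\}\le C\pi(\epsilon,t),\qquad
\pi(\epsilon,t)=\min\{1,\ (\epsilon/t)^{k-D_k},\ \epsilon^{-m}(\epsilon/t)^k\}.
$$

(ii) If $\mathrm{dist}(x,S)\le\epsilon$, then $\mathbb E|x-\mathrm{dec}_S(Gx)|^s\le C\epsilon^{m\theta_k}$, with an additional factor $\log(2+1/\epsilon)$ if $k=D+s$.

*Proof.* (i) The claim is trivial for $t\le\epsilon$, so let $t>\epsilon$. Take $u\ne0$ with $|u|_\infty\le1$, and condition on every column of $G$ except the one that multiplies the largest coordinate of $u$ in absolute value. The coordinates of $Gu$ are then independent. Each is uniform on an arithmetic progression with $2q_n+1$ terms and step $|u|_\infty/q_n$. Since $\epsilon\ge1/q_n$, for every fixed $C'$ we get
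$$
\mathbb P(|Gu|\le C'\epsilon)\le C(\epsilon/|u|)^k.
$$

For $R=2^it$ with $i\ge0$, cover the shell $\{y\in S:R<|x-y|\le2R\}$ by $C\min\{(R/\epsilon)^D,\epsilon^{-m}\}$ balls of radius $2\epsilon$ centered in the shell. Suppose a point $y$ of the shell has $|G(x-y)|\le C_1\epsilon$. Since $\|G\|\le d$, some center $y'$ has $|G(x-y')|\le C'\epsilon$. The probability in (i) is therefore at most
$$
C\sum_R\min\{(R/\epsilon)^D,\epsilon^{-m}\}(\epsilon/R)^k.
$$
This is at most $C\epsilon^{-m}(\epsilon/t)^k$, and at most $C(\epsilon/t)^{k-D}$ if $k>D$. If $k\le D$, the second entry of $\pi$ equals one.

(ii) We may assume $\epsilon\le1$. Let $y\in S$ satisfy $|x-y|\le\epsilon$, and put $y'=\mathrm{dec}_S(Gx)$. Then $|G(y'-x)|\le d\epsilon$, so
$$
|x-y'|\le\epsilon+T_S(y,2d\epsilon).
$$
By (i), it remains to bound $\int_0^\infty t^s\pi(\epsilon,t)\,dt/t$. Split the integral at $\epsilon$ and at $t_*=\epsilon^{1-m/D_k}$, and use the three entries of $\pi$ in order. On each piece the integrand is a power of $t$, with exponents $s$, $s-k+D_k$ and $s-k<0$. Its values at the two breakpoints are $\epsilon^s$ and $\epsilon^{m(a+b)}$. The middle exponent vanishes only when $k=D+s$. Now apply (4). ∎

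### A.2 Two standard tools

We use the complexity regularization bound of Barron (1991). It follows from Bernstein's inequality and a union bound, because the excess squared loss of $f$ is bounded and has variance at most $16\,\mathcal E(f)$.

**Lemma A2.** Let $\mathcal F$ be a countable family of functions with values in $[-1,1]$, and suppose $\sum_{f}e^{-\mathrm{len}(f)}\le1$. For a large universal constant $C_0$, a minimizer $\hat f$ of the empirical squared error plus $C_0\,\mathrm{len}(f)/n$ satisfies
$$
\mathbb E\,\mathcal E(\hat f)\le C\inf_{f\in\mathcal F}\big[\mathcal E(f)+\{\mathrm{len}(f)+1\}/n\big].
$$

The second tool is the coding argument of Kolmogorov and Tikhomirov (1959), with the support included in the code.

**Lemma A3.** For $0<h\le1$, there is $\mathcal F_h\subset\mathcal H_\beta$ with $\log|\mathcal F_h|\le Ch^{-m}$ and the following property. For every $S\in\mathcal S(m,D)$ and $f\in\mathcal H_\beta$, some member of $\mathcal F_h$ is within $Ch^\beta$ of $f$ uniformly on $S$.

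*Proof.* We may take $h$ dyadic. At most $Ch^{-m}$ dyadic cubes of side at least $h$ meet $S$. For each such cube, of side $\epsilon$, record which of its children meet $S$. Record also each derivative $\partial^\nu f$ at its center, for $|\nu|\le\lfloor\beta\rfloor$, rounded to a multiple of $\epsilon^{\beta-|\nu|}$.

By Taylor's theorem, the record of a parent leaves only boundedly many possibilities for that of a child. There are thus at most $\exp(Ch^{-m})$ complete records. Two functions with the same record differ by at most $Ch^\beta$ on the finest recorded cubes. Keep one function for each record. ∎

With $h=n^{-1/(2\beta+m)}$, the least squares estimator $\tilde f$ over $\mathcal F_h$ satisfies
$$
\tilde f\in\mathcal H_\beta,\qquad \mathbb E\,\mathcal E(\tilde f)\le Cr_n.\tag{5}
$$
Taking $B$ to be the identity shows that both minimax risks are $O(r_n)$ for $k=d$.

### A.3 Upper bound in Theorem 1

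Let $S$ carry $P$, and put $\tau(\epsilon)=(n\epsilon^m)^{-1/s}$. Given $G$, grow an oracle tree $\mathcal T$ by splitting a cube $Q$ of side $\epsilon$ whenever
$$
\mathrm{diam}(S\cap G^{-1}Q)>2\tau(\epsilon).
$$
All its cubes have side at least $cn^{-1/m}$, so Lemma A1 applies at these scales. Let $g_{\mathcal T}$ be the conditional mean of $f_0(X)$ on each leaf, set to zero on leaves of probability zero.

To count the splits, fix a $2\epsilon$-net of $S$ with at most $C\epsilon^{-m}$ points, all in $S$. If a cube $Q$ of side $\epsilon$ is split, choose a net point $y$ within $2\epsilon$ of $S\cap G^{-1}Q$. Every point of $Q$ is within $C\epsilon$ of $Gy$, so $T_S(y,C\epsilon)>\tau(\epsilon)$. Each net point accounts for boundedly many cubes. The expected number of splits at this scale is therefore at most
$$
C\epsilon^{-m}\pi(\epsilon,\tau(\epsilon))=Cn\,\tau(\epsilon)^s\pi(\epsilon,\tau(\epsilon)).
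$$

Next suppose that $x\in S$ and that $Gx$ lies in a leaf of side $\epsilon$ and positive probability. Then $|g_{\mathcal T}(Gx)-f_0(x)|^2\le C\tau(\epsilon)^s$. Unless the leaf is the root, its parent was split, and so $T_S(x,C\epsilon)>\tau(2\epsilon)$. Summing over dyadic scales gives
$$
\mathbb E_G\Big[\mathcal E(g_{\mathcal T}\circ G)+\frac{|\mathcal T|}n\Big]\le\frac Cn+C\sum_\epsilon\tau(\epsilon)^s\pi(\epsilon,\tau(\epsilon)).\tag{6}
$$

Write $N=\epsilon^{-m}$. The three entries of $\pi$, multiplied by $\tau(\epsilon)^s$, are powers of $N$ with exponents
$$
1,\qquad 1-(k-D_k)\Big(\frac1m+\frac1s\Big),\qquad 2-k\Big(\frac1m+\frac1s\Big)<0.
$$
The first two agree at $N_1=n^{m/(s+m)}$, where they equal $n^{-s/(s+m)}$. The last two agree at $N_2=n^{1/(1+a)}\ge N_1$, where they equal $n^{-(a+b)/(1+a)}$. Splitting the sum at $N_1$ and $N_2$ bounds it by three geometric series. By (4), the right side of (6) is at most $Cn^{-s/(s+m_k)}$. An extra factor $\log n$ appears only if the middle exponent vanishes, that is, if $k=D+sm/(s+m)$.

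Finally, let $n_Q$ count the observations from the first half of the sample that fall in a leaf $Q$. Given $G$, estimating the leaf means adds an expected error of at most
$$
\sum_Q P(G^{-1}Q)\big[\mathbb E\{n_Q^{-1}1(n_Q>0)\}+\mathbb P(n_Q=0)\big]\le C|\mathcal T|/n.
$$
A tree has a prefix code of $|\mathcal T|$ bits. Apply Lemma A2 to the second half of the sample, conditionally on $G$ and the first half, and use (6). ∎

### A.4 Upper bounds in Theorems 2 and 3

We first construct a support estimate $\hat S$, independent of $G$ and satisfying (2), such that a new covariate $X$ obeys
$$
\mathbb P\{\mathrm{dist}(X,\hat S)>3\epsilon\}\le C\epsilon^{-m/\alpha}/n\qquad\text{for }\epsilon\ge\epsilon_n:=n^{-\alpha/m}.\tag{7}
$$

For $\mathcal S(m,D)$, set $\alpha=1$ and $\hat S=\{X_1,\dots,X_n\}$. Partition $S$ into at most $C\epsilon^{-m}$ pieces of diameter at most $2\epsilon$. Then (7) follows from $u(1-u)^n\le1/n$ on $[0,1]$.

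For $\mathcal M(m,\alpha)$, the entropy bound for Hölder balls gives $\epsilon$-nets of the class in Hausdorff distance, with logarithmic size at most $C\epsilon^{-m/\alpha}$. We choose the nets inside the class. Let $\hat S$ be the first member of the $\epsilon_n$-net that is within $\epsilon_n$ of every $X_i$. If $S'$ is the member of the $\epsilon$-net nearest to $\hat S$, then $\{x:\mathrm{dist}(x,S')>2\epsilon\}$ contains no observation. Among $H$ fixed sets, the largest probability of a set with no observation has mean at most $(1+\log H)/n$, by a union bound. This proves (7).

Now take $\tilde f$ from (5). The decoding estimator satisfies
$$
|\hat g(GX)-f_0(X)|^2\le C|X-\mathrm{dec}_{\hat S}(GX)|^s+2|\tilde f(X)-f_0(X)|^2.
$$
Condition on the sample and on $X$, and apply Lemma A1(ii) with $\epsilon=\mathrm{dist}(X,\hat S)\vee\epsilon_n$. Integrating with (7) bounds the risk by
$$
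Cr_n+C\big(n^{-\alpha\theta_k}+n^{-1}\log n\big),
$$
with the bracket multiplied by $\log n$ if $k=D+s$. For $\alpha=1$, this is the upper bound in Theorem 2.

For manifolds, $D=m$ and $m\theta_k=s\wedge(k-m)$. The assumption $\alpha\ge\beta\vee1$ gives $\alpha s\ge2\beta$, so $n^{-\alpha s/m}\log n=o(r_n)$. The decoding term is therefore negligible when $k-m\ge s$. The only other case is $k=m+1$ with $s>1$, where the term is $n^{-\alpha/m}$. This gives the upper bounds in Theorem 3(1).

For Theorem 3(2), use least squares over the links $f\circ\mathrm{dec}_{S'}$, where $f\in\mathcal F_h$ and $S'$ ranges over an $h^\alpha$-net of $\mathcal M(m,\alpha)$. This is a reduced-data procedure, and the family has logarithmic size at most $Ch^{-m}$. Lemmas A1–A3 bound its risk by
$$
C\big(h^{2\beta}+h^{\alpha\{s\wedge(k-m)\}}+h^{-m}/n\big),
$$
with a factor $\log(2+1/h)$ on the middle term if $k-m=s$. In the stated cases, take $h=n^{-1/(2\beta+m)}$. If $k=m+1$ and $\alpha<2\beta$, then $s>1$, and $h=n^{-1/(\alpha+m)}$ gives the bound mentioned after the theorem. ∎

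### A.5 Upper bound in Theorem 4

The function
$$
H(u)=\frac1{p!}\sum_{i=0}^p(-1)^i\binom pi\sigma(u-i)
$$
increases from zero on $(-\infty,0]$ to one on $[p,\infty)$. As $\lambda\to\infty$, we have $H(\lambda u)\to1(u>0)$ and $H(\lambda u+p)\to1(u\ge0)$.

A half-open cube is an intersection of $2k$ half-spaces. If $\Sigma$ is the sum of their approximate indicators, then $H\{p(\Sigma-2k+1)\}$ converges boundedly and pointwise to the indicator of the cube. Hence $g_{\mathcal T}\circ G$ is an $L^2(P)$ limit of networks with two hidden layers and at most $C|\mathcal T|$ parameters.

Treat $n$ as an auxiliary parameter. By (6), some $G$ gives error at most $Cn^{-s/(s+m_k)}$ with $|\mathcal T|\le Cn^{m_k/(s+m_k)}$. In the boundary case both bounds gain a factor $\log n$. Choose $n$ as large as the budget $W$ permits. ∎

## B Lower bounds

We work in $\mathbb R^{k+1}\times\{0\}\subset\mathbb R^d$ and take $Y\in\{-1,1\}$. Every $B\in\mathbb R^{k\times d}$ annihilates a unit vector $v\in\mathbb R^{k+1}$. If $x-x'$ is parallel to $v$, then for any link $g$ and any $f$,
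$$
\{g(Bx)-f(x)\}^2+\{g(Bx')-f(x')\}^2\ge\tfrac12\{f(x)-f(x')\}^2.\tag{8}
$$

Fix finitely many unit vectors $e_\nu$ such that every unit vector $v$ has $\langle v,e_\nu\rangle\ge1/\sqrt2$ for some $\nu$. Assign to them distinct *sites* $o_\nu\in(0,1)^{k+1}$. At each site, use orthonormal coordinates $(x_1,\dots,x_k,y)$ with origin $o_\nu$ and last axis $e_\nu$. Thus, at some site, $v$ is parallel to $(v',1)$ with $|v'|\le1$. We call one such site *the site of $v$*.

Using smooth cutoffs, choose a fixed $f\in\mathcal H_\beta$ with $|f|\le1/2$ that equals $c\,\mathrm{sign}(y)|y|^{\beta\wedge1}$ in a fixed neighborhood of each site. Within these neighborhoods,
$$
|y|\vee|y'|\le Cu\ \text{ and }\ |y-y'|\ge cu\quad\Longrightarrow\quad|f(x)-f(x')|^2\asymp u^s,\tag{9}
$$
where $y,y'$ are the last coordinates of $x,x'$. The regression function is $f$ unless stated otherwise.

### B.1 A switching lemma

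Let $\xi_1,\dots,\xi_N$ be independent random points, and let $P_\xi=N^{-1}\sum_i\delta_{\xi_i}$. A *switch of size $\Delta$ in direction $v$* consists of

- a block $I$ of one or two indices;
- a set $\Omega_I$ of values of $\xi_I=(\xi_i)_{i\in I}$, with probability at least $c_0$;
- a measure-preserving involution $\iota$ of $\Omega_I$.

We require that, on $\Omega_I$, the points of $\xi_I$ can be matched with those of $\iota\xi_I$ so that matched points $x,x'$ differ by a multiple of $v$ and satisfy $c_0\Delta\le|f(x)-f(x')|\le C\Delta$.

**Lemma B1.** Suppose that for every $v$ there are $K\ge N^c$ switches of size $\Delta\le1$ with disjoint blocks. Suppose also that at most $N^C$ collections of blocks occur as $v$ varies. For large $N$, the following hold.

(a) If $N\ge8n$, every bottleneck procedure has risk at least $c\Delta^2K/N$, on average over $\xi$.

(b) If $N\ge n^c$ and $n\Delta^2\le CN$, the same holds for every reduced-data procedure.

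(c) Let $\Psi$ be a class of functions of the form $g\circ B$, with pseudo-dimension at most $c'K$ for a small constant $c'$. Then, for some $\xi$, every $\psi\in\Psi$ has $\mathcal E(\psi)\ge c\Delta^2K/N$ under $P_\xi$.

*Proof.* (a) Generate the covariates as $X_l=\xi_{J_l}$, with independent uniform indices $J_l$. For a fixed collection, the number of $J_l$ that fall in its blocks is binomial with mean at most $K/4$. With probability at least $1-N^Ce^{-K/12}$, every collection therefore has at least $K/2$ unsampled blocks.

Condition on the indices, the data and any randomization. This fixes $\hat B$, $\hat g$ and a direction $v$ annihilated by $\hat B$. The unsampled blocks keep their original laws. By (8) and the invariance under $\iota$, each unsampled switch for $v$ contributes at least $c_0^3\Delta^2/(4N)$ to the conditional risk.

(b) Fix $B\in\mathcal B_n$ and a direction $v$ that it annihilates. Let $\hat g_B$ be the link that the procedure would fit from $B$ and $(BX_l,Y_l)_{l\le n}$. We claim that
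$$
\mathbb P\{\mathcal E(\hat g_B\circ B)<c\Delta^2K/N\}\le Ce^{-cK}.\tag{10}
$$
Since $\log|\mathcal B_n|=o(K)$, a union bound then gives the lower bound for all $B$ simultaneously, with probability tending to one. In particular it holds for $\hat B$.

To prove (10), draw $\xi^0$ from the law of $\xi$, and draw an independent fair bit for each switch. Call a block *active* if $\xi_I^0\in\Omega_I$. In each active block with bit one, replace every point by its matched point. The resulting measure has the same law as $P_\xi$, and each point keeps its image under $B$. Sample from it using indices $J_l$ as before. Given $\xi^0$ and the indices, the reduced covariates do not depend on the bits.

By binomial tail bounds, outside an event of probability $Ce^{-cK}$, at least $c_0K/2$ blocks are active and the $K$ blocks receive at most $CK(1+n/N)$ observations in total. Hence at least $c_0K/4$ active blocks receive at most $C'(1+n/N)$ observations each.

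For such a block, let $\mu_0,\mu_1$ be the laws of its responses under the two values of its bit. Their Kullback–Leibler divergence is at most $C\Delta^2(1+n/N)\le C$. They therefore overlap by a fixed amount (Tsybakov, 2009, Lemma 2.6). That is,
$$
\mu_\omega=c_1\mu+(1-c_1)\mu_\omega',\qquad\omega=0,1,
$$
for some probability measures $\mu,\mu_0',\mu_1'$ and a constant $c_1>0$.

Call the block *erased* when its responses are drawn from $\mu$. Erasures are independent of one another and of the bits. Outside a further event of probability $e^{-cK}$, at least $cK$ blocks are erased.

Now condition on everything except the bits of the erased blocks. This fixes $\hat g_B$, while those bits remain independent and fair. By (8), each erased block contributes at least $c_0^2\Delta^2/(4N)$ to the error for at least one value of its bit. A last binomial bound proves (10).

(c) Fix a collection of blocks. Let $Z_\psi$ count the indices $i$ in these blocks for which $|\psi(\xi_i)-f(\xi_i)|>c_0\Delta/3$. If the collection belongs to a direction along which $\psi$ is constant, the switches give $\mathbb EZ_\psi\ge c_0K/2$.

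The sets $\{|\psi-f|>c_0\Delta/3\}$ form a class of VC dimension at most $Cc'K$. Symmetrization and the entropy bound for VC classes (van der Vaart and Wellner, 1996, Sections 2.3 and 2.6) give
$$
\mathbb E\sup_\psi|Z_\psi-\mathbb EZ_\psi|\le C\sqrt{c'}\,K\le c_0K/8.
$$
By the bounded differences inequality, the supremum exceeds $c_0K/4$ with probability at most $e^{-cK}$. A union bound over the collections yields one $\xi$ for which every $\psi$ errs by more than $c_0\Delta/3$ at $c_0K/4$ or more points. ∎

### B.2 Sets that overlap under every translation

**Lemma B2.** Let $0<\gamma\le k$, and let $M$ be a power of two. There are sets $F\subset\{0,\dots,M-1\}^k$ and $F'\subset\{-2M,\dots,2M\}^k$ with the following properties.

(i) Each has cardinality of order $M^\gamma$. Its intersection with a ball of radius $R$ can be covered by $C(R/r)^\gamma$ balls of radius $r$, for $1\le r\le R$.

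(ii) If $k\le2\gamma$, then for every $w\in\mathbb Z^k$ with $|w|_\infty\le M$, the number of $u\in F$ with $u+w\in F'$ is the same, and it is of order $M^{2\gamma-k}$.

*Proof.* List the $k\log_2M$ binary digit positions of a vector in order of significance, and put $\lambda=1-\gamma/k$. For $e\in\{0,1\}$, freeze position $i$ if the fractional part of $i\lambda+e/2$ lies in $[0,\lambda)$. These are the positions at which the integer part of $i\lambda+e/2$ increases. Any $l$ consecutive positions therefore include $\lambda l+O(1)$ frozen ones.

Let $F_e$ be the set of vectors whose frozen digits vanish. Put
$$
F=F_0,\qquad F'=(-F_1+M\mathbb Z^k)\cap[-2M,2M]^k.
$$
Counting the free digits between two dyadic scales proves (i).

If $k\le2\gamma$, then $\lambda\le1/2$, and no position is frozen for both values of $e$. Consider $u\in F_0$ and $u'\in F_1$, and fix the digits of $u'$ at the positions that are free in both sets. The remaining free digits of $u$ and $u'$ occupy complementary positions. As they vary, $u+u'$ runs exactly once through $(\mathbb Z/M\mathbb Z)^k$. The congruence $u+u'\equiv-w$ thus has exactly $|F_0||F_1|/M^k$ solutions, which proves (ii). ∎

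### B.3 Lower bounds in Theorems 1, 2 and 4

*The random support.* Take $F,F'$ from Lemma B2 with $\gamma=D_k$, and put
$$
\epsilon=c_2M^{-\gamma/m},\qquad t=M\epsilon\le c_2,
$$
where $c_2$ is small. At each site, place balls of radius $\sqrt k\,\epsilon$ with *lower* centers $(\epsilon u,0)$ for $u\in F$ and *upper* centers $(\epsilon u',t)$ for $u'\in F'$. Draw one uniform point from each ball, independently. The number $N$ of points satisfies
$$
N\asymp M^\gamma\asymp\epsilon^{-m},\qquad t^s\asymp N^{-a}.
$$

Every realization $S$ belongs to $\mathcal S(m,D)$. Indeed, Lemma B2(i) gives $\mathcal N(S\cap\mathbb B(x,R),r)\le C(R/r)^\gamma$ for $r\ge\epsilon$. The same bound holds for $r<\epsilon$, because the ball contains at most $C(1+R/\epsilon)^\gamma$ points. Since $\gamma\le D$, this is the second condition in (2). For the first, $\mathcal N(S,r)$ is at most $N$ for $r\le\epsilon$, at most $CN(\epsilon/r)^\gamma$ for $\epsilon\le r\le t$, and at most $C$ for $t\le r\le1$. Each bound is at most $Cr^{-m}$, because $\gamma\ge m$.

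We exhibit two families of switches at the site of a given $v$.

*Reflections.* For a lower ball with center $z$, take
$$
\Omega=\{\xi:|\langle\xi-z,v\rangle|\ge\epsilon/2\},\qquad \iota\xi=\xi-2\langle\xi-z,v\rangle v.
$$
The last coordinates of $\xi$ and $\iota\xi$ are $O(\epsilon)$ and differ by at least $\epsilon/\sqrt2$. By (9), these are switches with
$$
K\asymp N,\qquad\Delta^2\asymp N^{-s/m}.\tag{11}
$$
The collection of blocks depends only on the site.

*Exchanges.* Suppose $k-D_k<s$. Since $s\le2\le\gamma$, we have $k<2\gamma$ and $b<1$. Put $\eta=t(v',1)$, and let $w$ be an integer vector nearest to $Mv'$.

For each $u\in F$ with $u+w\in F'$, pair the lower ball $C_-$ at $u$ with the upper ball $C_+$ at $u+w$. Different pairs use different balls. The centers of $C_-$ and $C_+-\eta$ are within $\sqrt k\,\epsilon/2$ of each other, so $H=C_-\cap(C_+-\eta)$ fills a fixed fraction of $C_-$. Take
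$$
\Omega=H\times(H+\eta),\qquad\iota(\xi,\xi')=(\xi'-\eta,\ \xi+\eta).
$$
Match $\xi$ with $\xi+\eta$, and $\xi'$ with $\xi'-\eta$. By (9) and Lemma B2(ii), these are switches with
$$
K\asymp N^{1-b},\qquad\Delta^2\asymp N^{-a}.\tag{12}
$$
The collection of blocks depends only on the site and on $w$, so it takes at most $CM^k$ values.

*The rates.* Apply Lemma B1 to (11) and (12), choosing $M$ to meet the condition in each row. We obtain the following lower bounds, up to constants.

| Part of Lemma B1 | Choice of scale | Reflections | Exchanges |
|---|---|---|---|
| (a) | $8n\le N\le Cn$ | $n^{-s/m}$ | $n^{-(a+b)}$ |
| (b) | $N\asymp n\Delta^2$ | $n^{-s/(s+m)}$ | $n^{-(a+b)/(1+a)}$ |
| (c) | $V/c'\le K\le CV$ | $V^{-s/m}$ | $V^{-(a+b)/(1-b)}$ |

Here $V$ is a large upper bound on the pseudo-dimension. When $k-D_k\ge s$, both minima in (4) are attained by their first entries, and reflections suffice. The first row thus gives the term $n^{-\theta_k}$ in Theorem 2, and the second row proves Theorem 1.

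The third row gives $V^{-s/m_k}$. A piecewise polynomial network architecture of bounded depth with $O(W)$ parameters has pseudo-dimension $O(W\log W)$ (Bartlett et al., 2019). The matrix $B$ adds one linear layer and $kd$ parameters. After idle units are deleted, $\mathcal G_W$ involves at most $(CW)^{CW}$ architectures. By Sauer's lemma, their union also has pseudo-dimension $O(W\log W)$. Taking $V\asymp W\log W$ proves Theorem 4.

*The term $r_n$.* This is the classical bound. Take $F$ from Lemma B2 with $d$ coordinates and $\gamma=m$. Let $X$ be uniform on $\epsilon F$, where $\epsilon=1/M\asymp n^{-1/(2\beta+m)}$. Put a smooth bump of radius $\epsilon/2$ and height $\pm c\epsilon^\beta$ at each point. Changing one sign gives Kullback–Leibler divergence at most $Cn\epsilon^{m+2\beta}\le C$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives risk at least $cr_n$ for every estimator.

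*The case $k\le m$, $k<d$.* Let $X$ be uniform on a union of round $k$-spheres of small fixed radius, one centered at each site. This support belongs to $\mathcal S(m,D)$. At the site of $v$, reflection in direction $v$ preserves the distribution and the value of $Bx$. It changes $f$ by a fixed amount on a fixed fraction of the sphere. By (8), every predictor $g\circ B$ has error at least $c$. This completes the proof of Theorem 2.

Corollary 1 follows by comparing exponents, with (5) covering $k=d$. ∎

### B.4 Lower bounds in Theorem 3

The spheres just used settle $k=m$, and hence every $k<m$ by adding zero rows. Assouad's argument on a flat piece of a fixed manifold gives the term $r_n$. It remains to prove the bound $n^{-\alpha/m}$ for $k=m+1$.

Fix a small constant $t>0$. At each site, consider the two flat $m$-dimensional sheets
$$
\Sigma_-=\{x_{m+1}=0,\ y=0\},\qquad\Sigma_+=\{x_m=0,\ y=t\},
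$$
with all other coordinates in $[-3t,3t]$. Complete each sheet, slightly enlarged, to a smooth flattened sphere inside its own hyperplane $\{y=\text{const}\}$. The disjoint union of these spheres is a fixed compact manifold $S_0$.

Both sheets contain the $x_1$ direction, since $m\ge2$. On each sheet take a grid of side $\ell=c_3n^{-1/m}$, rotated so that its main diagonal points along $x_1$. Keep the cubes contained in the sheet. The *core* of a cube $Q$ is the concentric cube of side $(1-1/(10m))\ell$. Let $\chi_Q$ be a rescaled smooth bump that is supported inside $Q$ and equals one on its core.

Displace each $u\in Q$ by $\delta\chi_Q(u)\omega_Q$ in the two normal coordinates. Here $\delta=c_4\ell^\alpha$, and the $\omega_Q$ are independent and uniform on $[-1,1]^2$. For small $c_4$, the displacement has bounded $C^\alpha$ norm and Lipschitz constant at most $1/2$. The image of $S_0$ is therefore an embedded manifold in $\mathcal M(m,\alpha)$. Let $X$ be the image of a uniform point of $S_0$. Its density with respect to volume is bounded above and below.

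Condition on the data, on the preimages of the observations, and on any randomization. Call a cube *empty* if it contains no preimage. The $\omega_Q$ of empty cubes keep their original laws. Let $U_\pm$ be the union of the cores of the empty cubes of $\Sigma_\pm$, thickened by $[-\delta,\delta]^2$ in the normal coordinates. On $U_\pm$, the conditional mean of the measure $P$ is at least $c\delta^{-2}$ times Lebesgue measure in $\mathbb R^{m+2}$.

Consider a segment of length $2t$ in a sheet, parallel to $x_1$, whose coordinates along the sheet lie in $[-2t,2t]$. We claim that, with probability tending to one, two thirds of every such segment lies in cores of empty cubes.

Each grid coordinate moves at constant nonzero speed along the segment. The fraction outside all cores is therefore at most $1/10+o(1)$. The cubes that meet the segment lie in one of $O(\ell^{1-m})$ fixed tubes of width $C\ell$. Since $n\ell^{m-1}\asymp n^{1/m}$, binomial tail bounds show that all these tubes contain at most $Cn\ell^{m-1}$ preimages, with probability tending to one. Nonempty cubes then cover a length of at most $Cn\ell^m=Cc_3^m$, where $C$ does not depend on $c_3$. This is below $t/10$ for small $c_3$, which proves the claim.

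Now let $\hat Bv=0$, work at the site of $v$, and put $\eta=t(v',1)$. The box
$$
\Gamma=\{|x_i|\le t\ (i<m),\ \ |x_m+tv_m'|\le\delta,\ \ |x_{m+1}|\le\delta,\ \ |y|\le\delta\}
$$
has volume of order $\delta^3$. It lies in the thickened lower sheet, and $\Gamma+\eta$ lies in the thickened upper sheet. On the event in the claim, each of $U_-$ and $U_+-\eta$ covers two thirds of every full $x_1$-segment of $\Gamma$. By Fubini's theorem,
$$
\mathrm{vol}\{U_-\cap(U_+-\eta)\}\ge\tfrac13\mathrm{vol}(\Gamma)\ge c\delta^3.
$$
For $x$ in this intersection, (9) gives $|f(x+\eta)-f(x)|\ge c$. Integrating (8) shows that the conditional risk is at least $c\delta^{-2}\delta^3\asymp n^{-\alpha/m}$. ∎
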